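\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Haus}{\mathcal{H}^{N-1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sob}{Sob}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title{A short proof of the optimal regularity\\ of Plateau-quasi-minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
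\maketitle

\begin{abstract}
Extending a theorem of David and Semmes, Machefert characterized the quasi-minimizers of the co-dimension one Plateau problem as the bi-John domains with Ahlfors regular boundary. We give a short proof that relies only on textbook facts about sets of finite perimeter. It does not use Condition B, uniform rectifiability, an auxiliary weighted problem, or any result of David and Semmes. The main step is a blow-up argument for a Sobolev inequality. We also identify a condition on the data near the outer boundary, missing from the original statement, which is necessary and sufficient for the characterization to hold.
\end{abstract}

\tableofcontents

\section{Introduction}

In De Giorgi's formulation of Plateau's problem, a hypersurface is the boundary of a set of finite perimeter, and it is made to span a contour by prescribing that set outside a given region (see \cite{Maggi}). If minimality is only required up to a multiplicative constant, the resulting class is stable under bi-Lipschitz maps, so no smoothness can be expected.

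David and Semmes \cite{DS} found the right substitute. A quasi-minimal boundary is Ahlfors regular, its two sides are John domains (a notion going back to \cite{John}), and these properties in turn imply quasi-minimality. Labourie and Teplitskaya \cite{LT} studied quasi-minimal sets with more than two sides. Machefert \cite[Theorem 1.6]{Mac} carried the characterization over to a Plateau boundary condition. The purpose of this paper is to give a short and self-contained proof of this last result.

\medskip
\textbf{Setting and main result.}
The definitions are those of \cite{Mac}. Let $N\ge2$, let $\cD\subset\R^N$ be a bounded domain, and let $\cC$ be a nonempty open convex set with $K:=\overline{\cC}\subset\cD$. The boundary constraint is a Borel set $E_0\subset\cD$ of finite perimeter in $\cD$. We put
\[
\cA^+=E_0\setminus K,\qquad \cA^-=(\cD\setminus\overline{E_0})\setminus K,\qquad \Sigma=\partial E_0\cap(\cD\setminus K),
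\]
and we write $\partial^*$ for the essential boundary.

\begin{definition}[Plateau-quasi-minimizer]
A competitor is a Borel set $\Omega\subset\cD$, of finite perimeter in $\cD$, with $\Omega\setminus K=\cA^+$. A competitor $\Omega_0$ is a Plateau-quasi-minimizer if, for some $Q\ge1$ and every competitor $\Omega$,
\begin{equation}\label{eq:qm}
\Haus\big((\partial^*\Omega_0\setminus\partial^*\Omega)\cap\cD\big)\le Q\,\Haus\big((\partial^*\Omega\setminus\partial^*\Omega_0)\cap\cD\big).
\end{equation}
\end{definition}

\begin{definition}[Regular boundary]
A set $S$ is Ahlfors regular in an open set $O$ if, for some $C\ge1$,
\[
C^{-1}r^{N-1}\le\Haus(S\cap B(x,r))\le Cr^{N-1}\quad\text{whenever }x\in S,\ B(x,r)\subset O.
\]
An open set $\Omega\subset\cD$ has regular boundary if $\partial\Omega$ is Ahlfors regular in $\cD$ and $\spt\mu_\Omega=\partial\Omega$, where $\mu_\Omega=-D\chi_\Omega$.
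\end{definition}

\begin{definition}[John domain]\label{def:john}
Let $W$ be a bounded open set and $\delta_W=\dist(\cdot,\R^N\setminus W)$. For $0<c\le1$, a $c$-John curve in $W$ is a $1$-Lipschitz map $\gamma:[0,\ell]\to W$ with $\delta_W(\gamma(t))\ge ct$ for all $t$. We say that $W$ is John on a set $L$ if there are a constant $c$ and a center $z_0\in W$ such that a $c$-John curve leads from each point of $W\cap L$ to $z_0$. If this holds with $L=W$, then $W$ is a John domain.

An open set $\Omega\subset\cD$ is a bi-John domain if $\Omega$ and $\cD\setminus\overline\Omega$ are John domains. It is locally bi-John if both are John on every compact subset of $\cD$.
\end{definition}

In \cite{Mac} the curve starting from $x$ is parametrized by $[0,|x-z_0|]$, and its Lipschitz constant is taken to be uniform (see the proof of Lemma 5.11 there). The two definitions agree. If $|x-z_0|\le\delta_W(z_0)/2$, the segment serves for both. Otherwise $|x-z_0|\le\ell\le2|x-z_0|/c$, and one reparametrizes linearly.

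\begin{definition}[Hypothesis H]
The triple $(\cD,\cC,E_0)$ satisfies Hypothesis H if $\partial^*E_0=\partial E_0$ and the following hold.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $\Sigma$ is Ahlfors regular in $\cD$.
\item \textup{(Condition B')} $E_0$ is open, $\partial E_0$ is Ahlfors regular in $\cD$, and for some $c>0$ both sets $\cA^\pm\cap B(x,r)$ contain a ball of radius $cr$ whenever $x\in\Sigma$ and $B(x,r)\subset\cD$.
\item Each of the sets $A=\cA^\pm$ is a domain of isoperimetry: it is nonempty and open, and for some $M>0$ and every open $\omega\subset A$,
\begin{equation}\label{eq:iso}
\min(|\omega|,|A\setminus\omega|)^{\frac{N-1}{N}}\le M\,\Haus(A\cap\partial\omega).
\end{equation}
\end{enumerate}
\end{definition}

Near $\partial\cD$ all competitors coincide with $E_0$. None of them can be a bi-John domain unless the data already look like one there:
\begin{itemize}
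\item[(J)] there are a compact set $L\subset\cD$ and John domains $J^\pm$ with $J^\pm\setminus L=\cA^\pm\setminus L$.
\end{itemize}
This holds, for instance, if $\cA^\pm$ are Lipschitz domains or if $E_0$ is a bi-John domain. It imposes nothing near $K$.

\begin{thm}[Characterization by bi-John domains]\label{thm:main}
Assume Hypothesis H. For a competitor $\Omega_0$, consider the following statements.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Omega_0$ is a Plateau-quasi-minimizer.
\item $\Omega_0$ is equivalent to a locally bi-John open set with regular boundary.
\item $\Omega_0$ is equivalent to a bi-John domain with regular boundary.
\end{enumerate}
Then $\textup{(c)}\Rightarrow\textup{(b)}\Leftrightarrow\textup{(a)}$. If \textup{(J)} holds, the three statements are equivalent. If \textup{(J)} fails, some competitor satisfies \textup{(a)} but none satisfies \textup{(c)}.
\end{thm}

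\textbf{Necessity of the assumptions.}
The main theorem of \cite{Mac} is the equivalence of (a) and (c). It is stated there without (J). However, Hypothesis H does not imply (J), so that statement needs a correction (Example~\ref{ex:J}). The reason is that \cite{Mac} verifies Condition B only in balls contained in $\cD$, and then uses it on the whole boundary. By its last sentence, Theorem~\ref{thm:main} proves the equivalence for \emph{every} triple for which it is true.

We have also made explicit two conventions that the proofs in \cite{Mac} use tacitly, namely $\overline\cC\subset\cD$ and $\cA^\pm\ne\emptyset$. Neither can be dropped (Example~\ref{ex:conv}).

\medskip
\textbf{Comments on the proof.}
For the direct implication, \cite{Mac} first proves Ahlfors regularity, by cases on the position of the ball. It then proves Condition B (large balls on both sides of the boundary) following \cite{DS,Rigot}, and then isoperimetry. The John condition is finally quoted from \cite[Theorem 6.1]{DS}. For the converse, it solves a weighted Plateau problem, applies the direct implication to the solution, and identifies that solution through the maximal function estimate \cite[Lemma 7.12]{DS}. We replace all of this, including the quoted results, by three steps.

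In Section~\ref{sec:AR} we show that each side of a quasi-minimizer satisfies a Sobolev inequality in all small balls, wherever they lie. The density estimates follow at once.

In Section~\ref{sec:john} we deduce the John condition by a blow-up. The Sobolev inequality is tested on functions defined in all of $\R^N$, so it passes to the limit for free. The key point, Lemma~\ref{lem:comp}, is that each connected component of the limit inherits it. A component therefore has volume growth of order $N$, and cannot stay within bounded distance of an $(N-1)$-dimensional boundary.

In Section~\ref{sec:char} we prove the converse directly, by sliding a ball along a John curve until the modified region fills exactly half of it.

Several ingredients are borrowed. The passage from isoperimetric to Sobolev inequalities is due to Federer--Fleming and Maz'ya (see \cite{Mazya}), and Lemma~\ref{lem:growth} is De Giorgi's classical density argument. Both covering arguments are modeled on the boxing inequality of Gustin \cite{Gustin}; versions for John domains are in \cite{HLLW}. Inequality \eqref{eq:F} is a two-sided form of Maz'ya's criterion for a trace inequality, and trace inequalities on John domains are proved in \cite[Section 7]{DS} and \cite{SZ}. Building John curves by repeatedly doubling the distance to the boundary is a known device, which we recall from \cite{DS}. The John condition is derived from Sobolev or trace inequalities in \cite{BK,SWZ}, under a separation property that we do not have here. Blow-ups of planar John domains are studied in \cite{Kar}. We have not met the argument of Section~\ref{sec:john} elsewhere. Since it uses compactness, it gives no explicit John constant, and the theorem asserts none.

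\medskip
\textbf{Notations.}
Balls are open, $|E|$ is the Lebesgue measure, $\omega_N=|B(0,1)|$, and $p=N/(N-1)$. Two sets are equivalent if they differ by a Lebesgue null set. The points where $E$ has density $1$ form the set $E^{(1)}$, and those where it has neither density $0$ nor density $1$ form $\partial^*E$. We write $P(E,O)$ for the perimeter in $O$, and $P(E)=P(E,\R^N)$. One always has $\partial^*E\subset\spt\mu_E\subset\partial E$. The identities $\partial^*E_0=\partial E_0$ and $\spt\mu_\Omega=\partial\Omega$ above may be read both in $\R^N$ or both in $\cD$; the proof is the same. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminary}

\subsection{Classical facts on sets of finite perimeter}

We use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} (De Giorgi and Federer, \cite[Theorems 3.59 and 3.61]{AFP}.) If $E$ has locally finite perimeter in an open set $O$, then $|D\chi_E|$ coincides in $O$ with the restriction of $\Haus$ to $\partial^*E$, and $E$ has density $0$, $\frac12$ or $1$ at $\Haus$-a.e.\ point of $O$.
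\item\label{F2} (\cite[Propositions 3.38 and 3.62]{AFP}.) The sets of finite perimeter in $O$ form an algebra, and perimeter is countably subadditive. An open set whose boundary has locally finite $\Haus$ measure has locally finite perimeter.
\item\label{F3} (Isoperimetric inequalities, \cite[Section 5.6]{EG}.) For bounded $E$ we have $|E|^{1/p}\le C_NP(E)$. For any $E$ and any ball $B$ we have $\min(|B\cap E|,|B\setminus E|)^{1/p}\le C_NP(E,B)$.
\item\label{F4} (Coarea formula, \cite[Section 3.4]{EG}.) For $u$ Lipschitz and $E$ Borel, $\int_E|\nabla u|=\int_\R\Haus(E\cap\{u=t\})\,dt$.
\item\label{F5} (Vitali's $5r$-covering lemma, \cite[Section 1.5]{EG}.) Let $\mu$ be a finite Borel measure and $\eta>0$. Suppose that each $z\in X$ is the center of a ball with $\mu(B(z,r))\ge\eta r^{N-1}$. Then $X$ is covered by countably many balls $B(z_i,r_i)$ with $z_i\in X$ and $\sum r_i^{N-1}\le5^{N-1}\eta^{-1}\mu(\R^N)$.
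\end{enumerate}

We first express quasi-minimality in terms of the region that is modified.

\begin{lemma}\label{lem:F}
A competitor $\Omega_0$ is a Plateau-quasi-minimizer with constant $Q$ if and only if every Borel set $F\subset K$ of finite perimeter satisfies
\begin{equation}\label{eq:F}
\Haus(\partial^*F\cap\partial^*\Omega_0)\le Q\,\Haus(\partial^*F\setminus\partial^*\Omega_0).
\end{equation}
\end{lemma}

\begin{proof}
The competitors are exactly the sets $\Omega=\Omega_0\Delta F$ with $F$ as above. The sets $\Omega_0$ and $F$ cut $\cD$ into four cells of finite perimeter in $\cD$. By \ref{F1},
\begin{equation}\label{eq:cells}
\text{$\Haus$-a.e.\ in $\cD$, either one cell has density $1$ or two cells have density $\tfrac12$.}
\end{equation}
In the first case the point lies in none of $\partial^*\Omega_0$, $\partial^*F$, $\partial^*\Omega$. In the second it lies in one of them exactly when the corresponding indicator function takes different values on the two cells. Since $\chi_\Omega=\chi_{\Omega_0}+\chi_F$ modulo $2$, we get $\partial^*\Omega=\partial^*\Omega_0\,\Delta\,\partial^*F$ in $\cD$, up to an $\Haus$-null set. As $\partial^*F\subset K\subset\cD$, \eqref{eq:qm} becomes \eqref{eq:F}.
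\end{proof}

\begin{rmk}\label{rmk:upper}
If $P(E,\cD)<\infty$ and $\partial E$ is Ahlfors regular in $\cD$, then
\[
\Haus(\partial^*E\cap\cD\cap B(x,r))\le Cr^{N-1}\quad\text{for all }x\in K,\ r>0.
\]
Indeed, if $3r\le\dist(K,\partial\cD)$ and $y\in\partial E\cap B(x,r)$, then $B(x,r)\subset B(y,2r)\subset\cD$. For larger $r$, bound the left side by $P(E,\cD)$.
\end{rmk}

\subsection{Sobolev inequality and volume growth}

\begin{definition}
Let $M>0$ and $0<R\le\infty$. A Borel set $E$ satisfies $\Sob(M,R)$ if
\[
\|u\|_{L^p(E)}\le M\int_E|\nabla u|
\]
for every Lipschitz $u:\R^N\to[0,\infty)$ with compact support in some ball of radius $R$.
\end{definition}

This property is shared by equivalent sets, and it implies $\Sob(M,R/r)$ for $(E-x)/r$.

\begin{lemma}\label{lem:growth}
Suppose that $E$ satisfies $\Sob(M,R)$ and that $m(r):=|E\cap B(x,r)|$ is positive for all $r>0$. Then $m(r)\ge(NM)^{-N}r^N$ for $0<r<R$.
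\end{lemma}

\begin{proof}
Testing with $u(y)=\min\{1,(r+h-|y-x|)_+/h\}$ gives $m(r)^{1/p}\le M(m(r+h)-m(r))/h$ for small $h>0$. Hence $(m^{1/N})'\ge(NM)^{-1}$ a.e.\ in $(0,R)$. Since $m^{1/N}$ is nondecreasing, we may integrate this inequality.
\end{proof}

\subsection{John curves}

\begin{lemma}\label{lem:curves}
Let $W$ be a bounded domain.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The concatenation of two $c$-John curves is a $(c^2/3)$-John curve.
\item If $X\subset W$ is compact, there is $c>0$ such that any two points of $X$ are joined by a $c$-John curve.
\end{enumerate}
In particular, any point of $W$ may serve as the center in Definition~\ref{def:john}, at the cost of changing $c$.
\end{lemma}

\begin{proof}
(i) Let the first curve end at time $\ell$, and let $\delta$ be the value of $\delta_W$ at time $t$ on the second. Then $t\le\delta/c$ and $c\ell\le\delta+t\le2\delta/c$, so $\ell+t\le3\delta/c^2$.

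(ii) Cover $X$ by finitely many closed balls contained in $W$, and join their centers by polygonal lines in $W$. This gives curves of bounded length in a fixed compact subset of $W$.
\end{proof}

\section{Ahlfors regularity up to the boundary}\label{sec:AR}

\subsection{Statement}

\begin{thm}[Ahlfors regularity]\label{thm:AR}
Under Hypothesis H, every Plateau-quasi-minimizer $\Omega_0$ is equivalent to an open set $\Omega$ with regular boundary. The sets $W^+=\Omega$ and $W^-=\cD\setminus\overline\Omega$ are connected, they satisfy $\Sob(M,R)$ for some $M,R>0$, and $W^\pm\setminus K=\cA^\pm$. They have the same boundary $S$ in $\cD$, and
\begin{equation}\label{eq:dens}
|W^\pm\cap B(x,r)|\ge cr^N\quad\text{whenever }x\in S,\ B(x,r)\subset\cD.
\end{equation}
\end{thm}

In this section $\Omega_0$ is a Plateau-quasi-minimizer, and its two sides are
\[
E^+=\Omega_0,\qquad E^-=\cA^-\cup(K\setminus\Omega_0).
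\]
They partition $\cD\setminus\Sigma$, and $|\Sigma|=0$. So both have essential boundary $\partial^*\Omega_0$ in $\cD$.

\subsection{The Sobolev inequality on each side}

Quasi-minimality only controls subsets of $K$. The next lemma lets us discard the rest of a small set at an acceptable cost in perimeter.

\begin{lemma}\label{lem:box}
Let $A$ be a bounded domain of isoperimetry. Let $\omega\subset A$ be open, with $|\omega|\le|A|/2$ and $\Haus(A\cap\partial\omega)<\infty$. Then $\omega$ is covered by countably many balls whose radii satisfy $\sum r_i^{N-1}\le C\,\Haus(A\cap\partial\omega)$, where $C$ depends only on $A$.
\end{lemma}

\begin{proof}
Let $\mu$ be the restriction of $\Haus$ to $A\cap\partial\omega$. With $M$ as in \eqref{eq:iso}, fix $\eta\in(0,\omega_N)$ so small that $2^{1-N}\eta^{1/p}\ge3M\eta$.

Let $z\in\omega$. The continuous function $r\mapsto r^{-N}|\omega\cap B(z,r)|$ equals $\omega_N$ for small $r$ and tends to $0$ at infinity. Let $r$ be the first radius at which it equals $\eta$. By \ref{F4}, some $s\in(r/2,r)$ satisfies $\Haus(\omega\cap\partial B(z,s))\le2\eta r^{N-1}$. By the choice of $r$, we also have $|\omega\cap B(z,s)|\ge\eta(r/2)^N$. Applying \eqref{eq:iso} to $\omega\cap B(z,s)$ gives
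\[
3M\eta r^{N-1}\le|\omega\cap B(z,s)|^{1/p}\le M\big(\mu(B(z,r))+2\eta r^{N-1}\big).
\]
Thus $\mu(B(z,r))\ge\eta r^{N-1}$, and \ref{F5} applies.
\end{proof}

\begin{prop}\label{prop:sob}
The sets $E^\pm$ satisfy $\Sob(M,R)$ for some $M,R>0$.
\end{prop}

\begin{proof}
Fix a sign, write $E=E^\pm$ and $A=\cA^\pm=E\setminus K$, and choose $R>0$ with $\omega_NR^N\le|A|/2$. Let $G$ be an open subset of a ball of radius $R$, with $\Haus(\partial G)<\infty$. We claim that
\begin{equation}\label{eq:set}
|E\cap G|^{1/p}\le C\theta,\qquad\text{where }\theta=\Haus(E^{(1)}\cap\partial G).
\end{equation}
Since $A$ is an open subset of $E$, we have $A\cap\partial(A\cap G)\subset E^{(1)}\cap\partial G$. Let $H$ be the union of the balls that Lemma~\ref{lem:box} provides for $\omega=A\cap G$. By subadditivity, $P(H)+|H|^{1/p}\le C\theta$.

The set $F=(E\cap G)\setminus H$ lies in $K$ and has finite perimeter. Since $F\subset E$, a point of $\partial^*F\setminus\partial^*E$ belongs to $E^{(1)}$, and hence to $\partial^*(G\setminus H)\subset\partial G\cup\partial^*H$. So \eqref{eq:F} gives
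\[
P(F)\le(1+Q)\,\Haus(\partial^*F\setminus\partial^*E)\le(1+Q)(\theta+P(H))\le C\theta.
\]
As $E\cap G\subset F\cup H$, the claim follows from \ref{F3}.

Now let $u$ be a test function. By \ref{F4}, we may apply \eqref{eq:set} to $G=\{u>t\}$ for a.e.\ $t>0$. Minkowski's inequality and \ref{F4} give
\[
\|u\|_{L^p(E)}\le\int_0^\infty|E\cap\{u>t\}|^{1/p}\,dt\le C\int_0^\infty\Haus(E^{(1)}\cap\{u=t\})\,dt=C\int_E|\nabla u|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:AR}}

\textit{Step 1. The open representative.} Define the disjoint open sets
\[
W^\pm=\{x\in\cD:\ |E^\mp\cap B(x,r)|=0\text{ for some }r>0\},
\]
and put $S=\cD\setminus(W^+\cup W^-)$ and $\Omega=W^+$. Note that $|W^\pm\cap E^\mp|=0$. For $x\in S$, Proposition~\ref{prop:sob} and Lemma~\ref{lem:growth} give $|E^\pm\cap B(x,r)|\ge cr^N$ for $r<R$, and hence, with a smaller $c$, for $r\le\diam\cD$. Therefore $S=\partial^*\Omega_0\cap\cD$, which is Lebesgue null. So $W^\pm$ is equivalent to $E^\pm$, and \eqref{eq:dens} holds. It follows that $\partial W^\pm\cap\cD=S$ and $W^-=\cD\setminus\overline\Omega$.

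The sets $\cA^+$, $\cA^-$, $\Sigma$ partition $\cD\setminus K$. They are contained in $W^+$, $W^-$, $S$ respectively, the last because $\partial E_0=\partial^*E_0$. Hence $W^\pm\setminus K=\cA^\pm$ and $S\setminus K=\Sigma$. We have proved that $\partial\Omega=\partial^*\Omega$ in $\cD$, and outside $K$ this identity is inherited from $E_0$. Thus $\spt\mu_\Omega=\partial\Omega$.

\smallskip
\textit{Step 2. Ahlfors regularity.} Let $x\in S$ and $B=B(x,r)\subset\cD$. The lower bound for $\Haus(S\cap B)$ follows from \eqref{eq:dens} and \ref{F3}. For the upper bound, apply \eqref{eq:qm} to the competitor $(\Omega_0\setminus B)\cup(E_0\cap B)$. Its essential boundary is $\partial^*E_0$ in $B$ and $\partial^*\Omega_0$ outside $\overline B$, so
\[
\Haus(S\cap B)\le(1+Q)\,\Haus(\partial^*E_0\cap B)+Q\,\Haus(\partial B)\le Cr^{N-1}.
\]
The last inequality uses (H2) if $x\in\Sigma$, and Remark~\ref{rmk:upper} if $x\in K$.

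\smallskip
\textit{Step 3. Connectedness.} Applying \eqref{eq:iso} to a component of $\cA^\pm$ shows that $\cA^\pm$ is connected. Suppose that $W^\pm$ has a component $F$ other than the one containing $\cA^\pm$. Then $F\subset K$ and $\partial F\subset S$, so $F$ has finite perimeter by \ref{F2}. Since $S\subset\partial^*\Omega_0$, \eqref{eq:F} gives $P(F)=0$. This contradicts \ref{F3}.\qed

\section{The John condition by blow-up}\label{sec:john}

\subsection{Statement}

Quasi-minimality plays no role in this section.

\begin{thm}[John criterion]\label{thm:john}
Let $W$ be a bounded domain satisfying $\Sob(M,R)$, and let $O$ be an open set in which $\partial W$ is Ahlfors regular. Assume that
\begin{equation}\label{eq:ext}
|B(x,r)\setminus W|\ge cr^N\quad\text{whenever }x\in\partial W,\ B(x,r)\subset O.
\end{equation}
Then $W$ is John on every compact subset of $O$.
\end{thm}

\subsection{Components inherit the Sobolev inequality}

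Two components of an open set may touch, so a test function cannot simply be multiplied by the indicator function of one of them. We use instead a partition of unity made of mollified indicator functions.

\begin{lemma}\label{lem:comp}
Let $U\subset\R^N$ be an open set satisfying $\Sob(M,\infty)$. Assume that $\partial U$ has locally finite $\Haus$ measure and that $\partial U\cap U^{(1)}=\emptyset$. Then every connected component $V$ of $U$ satisfies $\Sob(M,\infty)$.
\end{lemma}

\begin{proof}
The boundaries of the open sets $V$ and $V'=U\setminus V$ lie in $\partial U$, so both sets have locally finite perimeter. At a point of $\partial U$ their densities cannot add up to $1$. Hence, by \ref{F1},
\begin{equation}\label{eq:zero}
\text{$V'$ has density $0$ at $\Haus$-a.e.\ point of $\partial^*V$, and vice versa.}
\end{equation}

Let $\varphi_\varepsilon$, $0<\varepsilon<1$, be the standard radial mollifier, which is positive exactly on $B(0,\varepsilon)$. Put $a=\chi_V*\varphi_\varepsilon$ and $b=\chi_{V'}*\varphi_\varepsilon$. By Lemma~\ref{lem:growth} applied to $U$, we have $a+b\ge\kappa$ on $U$, with $\kappa>0$ independent of $\varepsilon$. The function
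\[
v_\varepsilon=\frac{a}{\max(a+b,\kappa)}
\]
is Lipschitz on $\R^N$, takes values in $[0,1]$, and tends to $\chi_V$ pointwise on $U$ as $\varepsilon\to0$. On $U$ it equals $a/(a+b)$, so there
\[
|\nabla v_\varepsilon|\le\kappa^{-2}\big(b|\nabla a|+a|\nabla b|\big).
\]
Since $|\nabla a|\le\varphi_\varepsilon*|D\chi_V|$, Fubini's theorem gives, for every $s>0$,
\[
\int_{B(0,s)}b|\nabla a|\le\int_{\partial^*V\cap B(0,s+1)}\varphi_\varepsilon*b\ d\Haus.
\]
Now $\varphi_\varepsilon*b(y)\le C\varepsilon^{-N}|V'\cap B(y,2\varepsilon)|$. So the right side tends to $0$, by \eqref{eq:zero} and dominated convergence. The same argument applies to $a|\nabla b|$. Thus $\int_{U\cap B(0,s)}|\nabla v_\varepsilon|\to0$ for every $s$. Given a test function $u$, it remains to let $\varepsilon\to0$ in
\[
\|uv_\varepsilon\|_{L^p(U)}\le M\int_Uv_\varepsilon|\nabla u|+M\int_Uu|\nabla v_\varepsilon|.\qedhere
\]
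\end{proof}

\subsection{Moving away from the boundary}

Let $W$ and $O$ be as in Theorem~\ref{thm:john}, and write $\delta=\delta_W$.

\begin{lemma}\label{lem:double}
For every compact $L\subset O$ there is an integer $k\ge1$ with the following property. Every $x\in W\cap L$ with $\delta(x)\le1/k$ is joined to a point where $\delta=2\delta(x)$ by a curve of length at most $k\delta(x)$ on which $\delta\ge\delta(x)/k$.
\end{lemma}

\begin{proof}
Suppose that for each $k$ the property fails at some $x_k\in W\cap L$, with $r_k=\delta(x_k)\le1/k$. Put $W_k=(W-x_k)/r_k$, and let $d_k$ be the signed distance to $\partial W_k$, positive in $W_k$. These functions are $1$-Lipschitz and $d_k(0)=1$. Along a subsequence they converge locally uniformly to a function $d$. Let $U=\{d>0\}$. Any fixed ball lies in $(O-x_k)/r_k$ for large $k$, so in that ball $W_k$ satisfies the Ahlfors bounds and \eqref{eq:ext}, with the constants of $W$.

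\smallskip
\textit{Step 1. The limit boundary is thin.} We claim that for $0<t\le s$,
\begin{equation}\label{eq:cover}
\{|d|\le t\}\cap B(0,s)\ \text{ is covered by at most $C(s/t)^{N-1}$ balls of radius $6t$.}
\end{equation}
Let $y_1,\dots,y_n$ be points of this set at mutual distances at least $6t$. For large $k$, each $B(y_i,2t)$ meets $\partial W_k$, so $\Haus(\partial W_k\cap B(y_i,3t))\ge ct^{N-1}$. The balls $B(y_i,3t)$ are disjoint and lie in $B(0,4s)$, and $\Haus(\partial W_k\cap B(0,4s))\le Cs^{N-1}$. Hence $n\le C(s/t)^{N-1}$, and a maximal family of such points gives \eqref{eq:cover}.

Letting $t\to0$ shows that $\{d=0\}$, which contains $\partial U$, has locally finite $\Haus$ measure. Taking $t=2$ gives
\begin{equation}\label{eq:thin}
|\{|d|\le2\}\cap B(0,s)|\le Cs^{N-1}\quad\text{for }s\ge2.
\end{equation}

\smallskip
\textit{Step 2. The components of the limit are thick.} We have $\chi_{W_k}\to\chi_U$ outside $\{d=0\}$, hence a.e. Since $W_k$ satisfies $\Sob(M,R/r_k)$, dominated convergence shows that $U$ satisfies $\Sob(M,\infty)$. Each $y\in\partial U$ is a limit of points of $\partial W_k$, so \eqref{eq:ext} gives $|B(y,r)\setminus U|\ge cr^N$ for all $r$. In particular $y\notin U^{(1)}$.

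Let $V$ be the component of $U$ containing $0$. By Lemmas~\ref{lem:comp} and~\ref{lem:growth}, $|V\cap B(0,s)|\ge cs^N$ for all $s>0$. In view of \eqref{eq:thin}, $V$ contains a point $y$ with $d(y)>2$.

\smallskip
\textit{Step 3. Conclusion.} Join $0$ to $y$ by a polygonal line $\Gamma\subset V$. For large $k$, the length of $\Gamma$ is at most $k$, we have $d_k\ge1/k$ on $\Gamma$, and $d_k(y)>2$. Stop $\Gamma$ at a point where $d_k=2$ and scale back. The resulting curve contradicts the choice of $x_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:john}]
Let $L\subset O$ be compact. Choose $\rho\in(0,1)$ with $L'=\{\dist(\cdot,L)\le\rho\}\subset O$. Let $k$ be given by Lemma~\ref{lem:double} for $L'$, and put $\tau=\rho/(2k)$.

Start from $x_0\in W\cap L$. As long as $\delta(x_j)<\tau$, use the lemma to join $x_j$ to a point $x_{j+1}$ with $\delta(x_{j+1})=2\delta(x_j)$. The total length from $x_0$ to $x_{j+1}$ is at most $2k\delta(x_j)<\rho$. So $x_{j+1}\in L'$, and the construction can go on. Between $x_j$ and $x_{j+1}$ we have $\delta\ge\delta(x_j)/k$. After finitely many steps we have a curve from $x_0$ to the compact set $\{\delta\ge\tau\}$ which, parametrized by arc length, is a $(2k^2)^{-1}$-John curve. Lemma~\ref{lem:curves} extends it to a fixed center.
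\end{proof}

\section{Characterization by bi-John domains}\label{sec:char}

We now prove Theorem~\ref{thm:main}. The implication (c)$\Rightarrow$(b) is trivial.

\subsection{The direct implication}

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)}]
Take $\Omega$ and $W^\pm$ from Theorem~\ref{thm:AR}. The estimate \eqref{eq:dens} for $W^\mp$ gives \eqref{eq:ext} for $W^\pm$. So Theorem~\ref{thm:john} applies to both sets with $O=\cD$.
\end{proof}

\begin{proof}[Proof that \textup{(a)} and \textup{(J)} imply \textup{(c)}]
Fix a sign and write $W=W^\pm$ and $J=J^\pm$. We may enlarge $L$ so that it contains $K$, and then $W\setminus L=J\setminus L$. Choose $\rho>0$ with $L'=\{\dist(\cdot,L)\le\rho\}\subset\cD$, and let $z$ be the center of $J$. By the previous proof, $W$ is John on $L'\cup(\{z\}\cap\cD)$.

From a point of $W\setminus L'$, follow its John curve in $J$ until it meets $L'$ or ends at $z$. This arc lies in $W$, and on it $\delta_W\ge\min(\delta_J,\rho)\ge c\,\delta_J$, because $J$ is bounded. So it is a John curve in $W$ with a uniform constant, and Lemma~\ref{lem:curves}(i) shows that $W$ is a John domain.
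\end{proof}

\subsection{The converse implication}

\begin{proof}[Proof that \textup{(b)} implies \textup{(a)}]
Let $\Omega$ be the open set given by (b), and put $W^+=\Omega$ and $W^-=\cD\setminus\overline\Omega$. Ahlfors regularity gives $|\partial\Omega\cap\cD|=0$, so $W^-$ is equivalent to $\cD\setminus\Omega_0$. Since $\cA^\pm\neq\emptyset$, we may choose centers $z^\pm\in W^\pm\setminus K$. Put $\rho=\min_\pm\dist(z^\pm,K)$. Let $L\subset\cD$ be a compact neighborhood of $K$, and let $c_0$ be a John constant on $L$ for both sets, with these centers.

Every $c_0$-John curve $\gamma:[0,\ell]\to W^\pm$ has $\ell\le\diam(\cD)/c_0$. So we can fix $\lambda\in(0,c_0]$ with the following property: whenever such a curve ends at $z^\pm$, the balls
\[
B_t=B(\gamma(t),\lambda t),\qquad0<t\le\ell,
\]
lie in $W^\pm$, and the last one, $B_\ell$, is disjoint from $K$.

We verify \eqref{eq:F}. Let $F\subset K$ be a Borel set of finite perimeter, and let $\mu$ be the restriction of $\Haus$ to $\partial^*F\setminus\partial^*\Omega_0$. Let $X$ be the set of points of $\partial^*F\cap\partial^*\Omega_0$ at which the alternative in \eqref{eq:cells} holds, and fix $z\in X$. Since $F$ does not have density $0$ at $z$, one of the two sets $W^\pm\setminus F$ does. Call it $W\setminus F$. Choose $s\in(0,\rho/2)$ so small that $B(z,s)\subset L$ and
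\[
|B(z,3s)\cap W\setminus F|<\tfrac12\,\omega_N(\lambda s)^N.
\]
Since $z\in\partial^*\Omega_0$, the ball $B(z,s)$ contains a point of $W$. Let $\gamma:[0,\ell]\to W$ be a $c_0$-John curve from this point to the center. Then $\ell>s$, and $B_t\subset W\cap B(z,3t)$ for $s\le t\le\ell$.

The ratio $|F\cap B_t|/|B_t|$ is continuous in $t$. It exceeds $\frac12$ at $t=s$ and vanishes at $t=\ell$, so it equals $\frac12$ for some $t$. As $W$ does not meet $\partial^*\Omega_0$, \ref{F3} gives for this $t$
\[
\mu(B(z,3t))\ge P(F,B_t)\ge c(\lambda t)^{N-1}.
\]
By \ref{F5}, $X$ is covered by balls centered in $K$ whose radii satisfy $\sum r_i^{N-1}\le C\mu(\R^N)$. Remark~\ref{rmk:upper}, applied to $\Omega$, now gives
\[
\Haus(\partial^*F\cap\partial^*\Omega_0)=\Haus(X)\le C\sum r_i^{N-1}\le C\,\Haus(\partial^*F\setminus\partial^*\Omega_0),
\]
with $C$ independent of $F$. Lemma~\ref{lem:F} yields (a).
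\end{proof}

\subsection{Necessity of the condition (J)}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
The perimeter $P(\cdot,\cD)$ attains its minimum among competitors, by local compactness in $BV$ and lower semicontinuity \cite[Theorem 3.39 and Proposition 3.38]{AFP}. A minimizer satisfies \eqref{eq:qm} with $Q=1$. So some competitor always satisfies (a).

Suppose that some competitor satisfies (c), with bi-John representative $\Omega$. In $\cD\setminus K$ the open sets $\Omega$ and $E_0$ are equivalent. There they have the same closure, and also the same boundary $\spt\mu_\Omega=\spt\mu_{E_0}$, so they coincide. Hence (J) holds with $L=K$, $J^+=\Omega$ and $J^-=\cD\setminus\overline\Omega$.
\end{proof}

\section{Examples in a square}

Let $N=2$ and
\[
\cD_0=(-2,2)^2,\qquad\cC=(-1,1)\times(0,1),\qquad E_0=(-2,2)\times(0,2).
\]
Here $\Sigma$ consists of two segments and $\cA^\pm$ are Lipschitz domains, so Hypothesis H and (J) hold. The first example is a variant of the punctured domains of \cite{BK}; see also \cite{SWZ}.

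\begin{ex}[Hypothesis H does not imply (J)]\label{ex:J}
Let $q=(0,-1)$. Let $Z$ consist of $q$ and, for each $j\ge1$, of $j$ equally spaced points on $\partial B(q,2^{-j})$. This is a compact countable subset of $\cA^-$. Put $\cD=\cD_0\setminus Z$. Hypothesis H still holds: (H1) and (H2) involve fewer balls, and removing $Z$ from $\cA^-$ changes neither side of \eqref{eq:iso}. The set $E_0$ is a Plateau-quasi-minimizer in $\cD_0$ by Theorem~\ref{thm:main}, hence also in $\cD$ by Lemma~\ref{lem:F}.

Every open set $\Omega$ equivalent to $E_0$ satisfies $\cD\setminus\overline\Omega=((-2,2)\times(-2,0))\setminus Z$. In this set, and for large $j$, a curve from $B(q,2^{-j-1})$ to a fixed center must cross $\partial B(q,2^{-j})$. At that moment it has traveled at least $2^{-j-1}$, and it is within $\pi2^{-j}/j$ of $Z$. So $\cD\setminus\overline\Omega$ is not a John domain, and $E_0$ satisfies (a) but not (c).
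\end{ex}

\begin{ex}[The two conventions]\label{ex:conv}
If $\cA^+$ were allowed to be empty, we could take the boundary constraint to be $\emptyset$. A small disc in $\cC$ would then satisfy (c), but would violate \eqref{eq:qm} with $\Omega=\emptyset$.

Next, suppose that only $\cC\subset\cD$ were required, and return to the set $E_0$ above. Let $I_j=(2^{-j-1},2^{-j})$ for $j\ge1$, and let $g=\dist(\cdot,\R\setminus\bigcup I_j)$. By Theorem~\ref{thm:main}, $\Omega_0=\{x\in\cD_0:x_2>g(x_1)\}$ is a Plateau-quasi-minimizer in $\cD_0$. Let $Z$ consist of the origin and the points that cut each segment $\overline{I_j}\times\{0\}$ into $j$ equal parts, endpoints included. Put $\cD=\cD_0\setminus Z$. Since $\mathcal H^1(Z)=0$, quasi-minimality persists. So does Hypothesis H, and $\cA^\pm$ are unchanged. But the $j$-th tooth of $\cD\setminus\overline{\Omega_0}$ has height $2^{-j-2}$ and can only be left through gaps of width $2^{-j-1}/j$. So (c) fails.
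\end{ex}

\section{Generalization to an arbitrary compact set}

The proof never used the convexity of $K$, the hypothesis (H1), or the two balls in (H2). It therefore gives the following statement, in which the free region need not be a bi-Lipschitz image of a convex set, as it is in \cite[Section 7]{Mac}.

\begin{thm}
Let $K$ be any nonempty compact subset of $\cD$. Let $E_0\subset\cD$ be an open set of finite perimeter in $\cD$, such that $\partial E_0=\partial^*E_0$ is Ahlfors regular in $\cD$ and \textup{(H3)} holds. Then all the conclusions of Theorem~\ref{thm:main} are valid.
\end{thm}

\end{document}
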